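# Tight Lower Bounds for Semi-Supervised SVM via Triply Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Triply stochastic gradients (TSG) train a kernel semi-supervised support vector machine (S³VM) by drawing one labeled point, one unlabeled point and one random feature per iteration. Geng et al. (2019) proved that $T$ iterations reduce the squared gradient norm to $O(T^{-1/4})$. We show that the correct exponent is $1/2$. Our main result is an instance with polylogarithmic constants on which every average of the iterates has squared gradient norm at least $T^{-1/2-o(1)}$, for every predetermined step size schedule below an inverse polylogarithmic cap. On this instance the random feature error creates traps that the objective does not have, and larger steps make them deeper. For constant step sizes we prove the exact bound $\Omega(T^{-1/2})$ for the best iterate, with standard losses and constants independent of $T$. A short argument gives the matching upper bound.

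## 1 Introduction

S³VM uses unlabeled data to move a decision boundary into a region of low density. Its objective is non-convex, and its kernel matrix is expensive to store. The TSG algorithm of Geng et al. (2019) avoids this matrix by using random features. Their analysis compares the computed function $f_t$ with a companion $h_t$ in the reproducing kernel Hilbert space (RKHS), and bounds the squared gradient norm at $h_t$ by $O(T^{-1/4})$. Since $T$ iterations cost order $T^2$ feature evaluations, the exponent matters.

Known lower bounds for stochastic optimization do not determine it, for two reasons. **1) Restricted objectives:** the iterates of TSG are bounded, and the Hessian is the identity plus an operator of bounded trace norm. There is no room for long straight slopes or for many non-convex directions. **2) Informative samples:** empirical gradients of such models converge uniformly, with squared error $O(1/T)$ (Foster et al., 2018). A slower rate must therefore be derived from the dynamics of the algorithm.

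We construct two data sets whose objectives contain a very long valley in a small region, and follow TSG along it. Table 1 lists the results.

| Reference | Step sizes | Output | Squared gradient norm |
|---|---|---|---|
| Geng et al. (2019) | $\theta T^{-3/4}$ | random iterate | $O(T^{-1/4})$ |
| Theorem 1 | $T^{-1/2}$ | random iterate | $O(T^{-1/2})$ |
| Theorem 2 | any capped schedule | best average | at least $T^{-1/2-o(1)}$ |
| Theorem 3 | any constant in $(0,1]$ | best iterate | $\Omega(T^{-1/2})$ |

*Table 1: Worst-case rates of TSG.*

**Novelties.**

1. We show that decaying, cyclic and warm-up schedules cannot improve the exponent $1/2$, even with averaging weights chosen after the run. The proof turns the gap between $f_t$ and $h_t$ into an obstacle.
2. We show that tuned constant-step TSG has rate exactly $T^{-1/2}$ for a standard pair of S³VM losses with fixed regularization.

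## 2 Related Works

**Stochastic Kernel Methods.** Dai et al. (2014) introduced doubly stochastic gradients and the martingale comparison of $f_t$ with $h_t$ for convex losses. Geng et al. (2019) extended them to S³VM. Theorem 1 combines that comparison with the descent argument of Ghadimi and Lan (2013), and its method is routine.

**Lower Bounds.** The closest work is by Drori and Shamir (2020). They prove $\Omega(T^{-1/2})$ for stochastic gradient descent with general, even adaptive, step sizes and averaging. Their objective is built for the given step size rule and has one non-convex coordinate per iteration. Arjevani et al. (2023) prove this rate for all algorithms under an adversarial oracle. Zhou, Liu and Suzuki (2026) use a multiscale channel to show that gradient descent is optimal in every dimension $d\ge7$. These results concern general smooth functions, whereas our objectives and noise must both come from data.

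**Long Valleys.** Our first valley is a complex variant of Nesterov's Chebyshev–Rosenbrock function (see Jarre, 2013). The second adapts Whitney's (1935) function that is non-constant on an arc of critical points, using a helix in the style of Assouad (1983). We turn it into data by the Radon transform argument for shallow networks (Ongie et al., 2020; Mao et al., 2024).

## 3 Preliminaries

### 3.1 S³VM Optimization Formulation

Let $k(x,x')=\mathbb E_\omega[\phi_\omega(x)\phi_\omega(x')]$ be a kernel with RKHS $\mathcal H$. The objective is
$$R(h)=\tfrac12\|h\|^2+C\,\mathbb E\,l(h(x^l),y)+C^*\,\mathbb E\,u(h(x^u)),$$
where $(x^l,y)$ is uniform on a finite labeled list and $x^u$ follows the unlabeled distribution. Write $R^*=\inf R$.

### 3.2 Triply Stochastic Gradients

Iteration $t$ draws $(x_t^l,y_t)$, $x_t^u$ and $\omega_t$ independently. Put
$$\xi_t=C\,l'(f_t(x^l_t),y_t)\,k(x^l_t,\cdot)+C^*u'(f_t(x_t^u))\,k(x_t^u,\cdot).$$
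Let $\zeta_t$ be the same expression with $k(x,\cdot)$ replaced by $\phi_{\omega_t}(x)\phi_{\omega_t}(\cdot)$. Starting from $f_1=h_1=0$, with deterministic step sizes $\gamma_t\in[0,1]$,
$$f_{t+1}=(1-\gamma_t)f_t-\gamma_t\zeta_t,\qquad h_{t+1}=(1-\gamma_t)h_t-\gamma_t\xi_t .$$
The weight of step $s$ at time $t$ is $a_t^s=\gamma_s\prod_{s<j<t}(1-\gamma_j)$. We write $\varsigma_t^2=\sum_{s<t}(a_t^s)^2$. The weights sum to at most one, so $\varsigma_t^2\le\max_s\gamma_s$.

The letters $A$ and $c$ denote positive constants that may change between occurrences. They never depend on $T$ or on the step sizes. The symbol $\mathbb E_t$ denotes expectation given the draws before iteration $t$.

## 4 Hard S³VM Instances

Both instances use the linear kernel on a bounded set and the features $\phi_\omega(x)=\langle\omega,x\rangle$. Functions are identified with vectors. We take $l(r,y)=\ell(yr)$ and label every point $+1$. The classes can be balanced by replacing points $(x,1)$ with $(-x,-1)$, which changes nothing.

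### 4.1 Instance I: Traps Created by Random Features

For an integer $D\ge2$, put $\epsilon=2^{-D}$ and $\lambda_j=D^{-j}$. Define $J$ by $D\epsilon\le\lambda_J<D^2\epsilon$. Given a large $T$, take the least $D$ with $T\le5^{-J}\epsilon^{-4}$. Then
$$D\asymp\log T,\qquad J\asymp D/\log D,\qquad \epsilon=T^{-1/4-O(1/\log\log T)}.$$

**The valley.** On $\mathbb C^{D+1}=\mathbb R^{2D+2}$ define
$$E(z)=\sum_{j=0}^D(|z_j|^2-1)^2+\sum_{j=1}^D|z_j-z_{j-1}^2|^2,\qquad U(z)=KE(z)-\operatorname{Im}z_0,$$
where $K$ is an absolute constant supplied by Lemma 4. The function $E$ vanishes on the curve $\Gamma(s)=(e^{\mathrm i2^js})_j$, which starts at $\Gamma(0)=\mathbf 1$. It is invariant under the rotations generated by $X(z)=(\mathrm i2^jz_j)_j$. Hence
$$\langle\nabla U(z),X(z)\rangle=-\operatorname{Re}z_0.\tag{1}$$
Put $\hat X=X/|X|$, $b=\hat X(\mathbf 1)$ and $\mathcal Z=\{z:\max_j|z_j|\le2\}$. Note that $\|b\|_1\le2$ and $\langle b,\mathbf 1\rangle=0$.

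**The losses.** Fix a smooth convex $\psi$ with three bounded derivatives that equals $r^2+r^3+r^4$ on $[-1,1]$. Set
$$\ell(r)=-r+D^{-7}\psi(r),\qquad u(r)=-\psi(r)+\sum_{j=2}^J\lambda_j^2\sin(r/\lambda_j).$$

**The data.** There is a finitely supported signed measure $\mu$ on $\{\|a\|_1\le1/3\}$, of total variation $O(D)$, such that
$$\tfrac12|w|^2+\int\big(\psi(\langle a,w\rangle)-D^7\langle a,w\rangle\big)\,d\mu(a)=U(\mathbf 1+w)\quad\text{for }\mathbf 1+w\in\mathcal Z.\tag{2}$$
Indeed, (2) prescribes the forms $\int\langle a,w\rangle^jd\mu$ for $j=1,\dots,4$, each with $O(D)$ monomials and bounded coefficients. Polarization writes each monomial with $O(1)$ powers of linear forms. A Vandermonde combination of atoms at $a,a/2,a/3,a/4$ isolates any one of the four degrees.

Write $\mu=\mu_+-\mu_-$ with positive measures. By adding a common measure to both, make $\mu_-$ symmetric, with atoms of mass one at $\pm b$. By adding atoms at zero, give both the same mass $C^*=O(D)$. Put $C=D^7C^*$.

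Append $n=T^5$ coordinates with basis $e_1,\dots,e_n$. Below, $i$ is uniform on $\{1,\dots,n\}$.

- A labeled point is $(a,8e_i)$ with $a\sim\mu_+/C^*$. Round the law of $a$ to rational weights, within $T^{-2}$ in total variation, to obtain a finite list.
- An unlabeled point is $(a,0)$ with $a\sim\mu_-/C^*$, except that $(-b,0)$ is replaced by $(-b,D^6e_i)$.

The coordinates of $\omega$ are independent, uniform on $[-2,-1]\cup[1,2]$ and then scaled to unit variance.

The sine terms at $b$ and $-b$ essentially cancel in $R(h_t)$. In the algorithm, feature noise smooths out those at $-b$ and leaves those at $b$ to act as traps.

### 4.2 Instance II: Fixed Losses and Fixed Constants

Let $u(r)=e^{-5r^2}$, the differentiable loss listed by Geng et al. Fix an even $q\ge2$. Let $\ell$ be convex with a Lipschitz derivative taking values in $[-1,0]$, and suppose that for some $\lambda>0$
$$\ell=0\text{ on }[1,\infty),\qquad \ell(r)=\ell(0)-r+\lambda r_+^q\text{ near }0.\tag{3}$$
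The standard smooth hinge (Rennie and Srebro, 2005), which is $\frac12-r+\frac12r_+^2$ for $r\le1$, has $q=2$.

Put $\nu=2q+3$, $d=2\nu+11$, $C=3$, $C^*=70(d+1)$ and $M=3+2C^*$. For this instance, let $\rho=2^{-n}$ and $\epsilon=\rho^{\nu-1}$, where $n$ is a large integer chosen in Appendix C. Constants may depend on $\ell$ and $q$, but not on $n$.

**Lemma 1.** *There is a smooth $W$ on $\mathbb R^d$, supported in $\{|z|\le4\}$, whose supremum norm and Sobolev $H^{q+(d+1)/2}$ norm are at most $A$. There are also smooth functions $S,V$ on an open set $\mathcal O$ with the following properties, where $\mathcal T=\{z\in\mathcal O:|S|\le\frac12,\ V\le1\}$.*

*(a) $\mathcal T\subset\{|z|\le4\}$, and $\mathcal O$ contains the $c\rho$-neighborhood of $\mathcal T$. Moreover, $S(0)=V(0)=0$, and $W=-S+\epsilon V$ near $\mathcal T$.*

*(b) On $\mathcal O$ we have $0\le V\le A$, $\nabla S\perp\nabla V$, and*
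$$|\nabla S|\asymp\epsilon,\quad|\nabla V|\asymp\sqrt V/\rho,\quad\|\nabla^2S\|\le A\epsilon/\rho,\quad\|\nabla^2V\|\le A/\rho^2 .$$

For $w=(w_0,\bar w)\in\mathbb R^{d+1}$ with $w_0>0$, let $\Phi(w)=8\bar w/(w_0+|w|)$.

**Lemma 2.** *For every sufficiently small constant $\eta>0$, there is a probability measure $\mu$ on the unit ball of $\mathbb R^{d+1}$ such that*
$$\int\ell(\langle x,w\rangle)\,d\mu(x)=\ell(0)+\alpha|w|^q\big(A_0+W(\Phi(w))\big)$$
*for $w_0>0$ and $|w|\le2M$. Here $\alpha=c\eta^q$, and the constants $c,A_0$ do not depend on $\eta$.*

Append $N+1$ coordinates with basis $e_0',\dots,e_N'$, where $N\ge\epsilon^{-4}$. Unlabeled points are uniform on the sphere of radius $1/10$ in $\mathbb R^{d+1}$. The labeled list has three groups of $N$ points:

1. copies of the first basis vector $e_0$ of $\mathbb R^{d+1}$;
2. a rounding of $\mu$ that reproduces $\int x\,\ell'(\langle x,w\rangle)\,d\mu$ within $\epsilon^2$ for all $|w|\le M$;
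3. the points $(e_0'+e_i')/2$ for $1\le i\le N$.

The rounding exists for large $N$ because the integrand is uniformly Lipschitz in $x$. The coordinates of $\omega$ are independent random signs.

## 5 Theoretical Guarantees

We use the hypotheses of Geng et al. in the form in which their proof applies them.

**Assumption 1 (Losses).** The derivatives $l'$ and $u'$ are bounded by $M^l$ and $M^u$, and are Lipschitz with constants $L'$ and $U'$. Put $M=CM^l+C^*M^u$ and $M'=CL'+C^*U'$.

**Assumption 2 (Kernel and features).** $|k(x,x')|\le\kappa$ and $|\phi_\omega(x)\phi_\omega(x')|\le\phi$.

It follows that $\nabla R$ is Lipschitz with constant $L=1+\kappa M'$, and that $\|\xi_t\|,\|h_t\|\le\sqrt\kappa M$. All proofs are in the appendices.

**Theorem 1.** *For every constant step size $\gamma\in(0,1]$,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla R(h_t)\|^2\le\frac{2(R(0)-R^*)}{\gamma T}+\gamma\kappa M^2\big(4L+M'^2(\kappa+\phi)^2\big).$$

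**Remark 1.** The choice $\gamma=T^{-1/2}$ gives $O(T^{-1/2})$. The proof of Geng et al. bounds the same average by $O(T^{-1/4})$.

**Theorem 2.** *Instance I has a convex decreasing labeled loss and satisfies Assumptions 1 and 2 with $\kappa,\phi,M,M'=O(\log^{12}T)$. For every deterministic schedule with $0\le\gamma_t\le(\log T)^{-36}$, with probability $1-o(1)$,*
$$\min_{h\in\operatorname{conv}\{h_1,\dots,h_T\}}\|\nabla R(h)\|^2\ \ge\ T^{-1/2-O(1/\log\log T)} .$$
*Both error terms are uniform over schedules.*

**Remark 2.** The instance depends only on $T$, so the schedule may be tuned with full knowledge of the data. Theorem 1 matches the bound on this instance up to a factor $T^{o(1)}$. We have not optimized the powers of $\log T$.

**Theorem 3.** *Fix $u(r)=e^{-5r^2}$ and a loss $\ell$ as in (3). Instance II satisfies Assumptions 1 and 2 with constants independent of $T$. For every large $T$ its parameters can be chosen so that, for every constant step size $\gamma\in(0,1]$,*
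$$\Pr\Big[\min_{t\le T}\|\nabla R(h_t)\|^2\ge cT^{-1/2}\Big]\ge0.9 .$$

**Remark 3.** For the standard smooth hinge, the constants are $C=3$, $C^*=1820$, $\kappa=1$ and $\phi=26$. Since $q$ is arbitrary, no finite order of smoothness gives a better exponent for all $C^*$. Theorems 1 and 3 use only that the feature estimate is bounded and unbiased. They therefore also hold with any number of features per iteration, and with the exact kernel.

## 6 Conclusion

The exponent $1/4$ in the convergence theorem for TSG can be raised to $1/2$. Tuning a constant step size cannot raise it further, even for standard losses. Under the general assumptions, neither can capped schedules combined with averaging. Our instances use the linear kernel and large labeled lists, and the losses in Theorem 2 depend on $T$. We do not settle the cases of the Gaussian kernel or of step sizes chosen adaptively during the run.

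## A Proof of Theorem 1

Let $B_t=h_t+\mathbb E_t\xi_t-\nabla R(h_t)$ be the bias of the update.

**Lemma 3.** *For a constant step size $\gamma$,*
$$\mathbb E\|B_t\|^2\le\kappa M'^2M^2(\kappa+\phi)^2\gamma,\qquad \mathbb E\exp(\|B_t\|/\sqrt\gamma)\le A,$$
*where $A$ depends only on $\kappa,\phi,M,M'$.*

**Proof.** For fixed $x$ we have $f_t(x)-h_t(x)=\sum_{s<t}a_t^s(\xi_s(x)-\zeta_s(x))$. The brackets are martingale differences bounded by $M(\kappa+\phi)$. The sum is therefore centered and sub-Gaussian with variance proxy $M^2(\kappa+\phi)^2\gamma$. Assumption 1 gives $\|B_t\|\le\sqrt\kappa M'\int|f_t-h_t|\,d\bar P$, where $\bar P$ is a fixed mixture of the two data distributions. Jensen's inequality gives both claims. ∎

By smoothness and Young's inequality,
$$\mathbb E_tR(h_{t+1})\le R(h_t)-\tfrac\gamma2\|\nabla R(h_t)\|^2+\tfrac\gamma2\|B_t\|^2+2L\kappa M^2\gamma^2 .$$
Summing over $t$ and applying Lemma 3 proves Theorem 1. ∎

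## B Proof of Theorem 2

The bounds on the constants follow directly from Section 4.1. Define
$$\sigma_t=D^6C\varsigma_t,\qquad\Theta_t=\sum_{j=2}^J\min\{\lambda_j,\ \sigma_t^2/\lambda_j\}.$$
The cap on the steps gives $\sigma_t\le D^{-3}$ for large $T$. We reduce the theorem to the following deterministic statement, proved in Appendix F.

**Lemma 4.** *For each $c_1\in(0,1)$ there is $K\ge100$ such that the following holds for large $D$. Let $\Pi_t(p)=\sum_{j=2}^J\theta_{j,t}\lambda_j\cos(p/\lambda_j)$, where*
$$c_1\min\{1,\sigma_t^2/\lambda_j^2\}\le\theta_{j,t}\le c_1^{-1}\min\{1,\sigma_t^2/\lambda_j^2\}.\tag{4}$$
*Suppose that $\gamma_t\le D^{-2}$, that $\mathbf z_1=\mathbf 1$, and that whenever $t<T$ and $\mathbf z_t\in\mathcal Z$,*
$$\mathbf z_{t+1}=\mathbf z_t-\gamma_t\big(\nabla U(\mathbf z_t)+\Pi_t(\langle b,\mathbf z_t\rangle)\,b+r_t\big),\qquad|r_t|\le\Theta_t/D+\epsilon .\tag{5}$$
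*Then $\mathbf z_1,\dots,\mathbf z_T$ lie within $3/K$ of $\Gamma([-1,1])$.*

**The gradient.** Write a function as $(w,v)$, where $v\in\mathbb R^n$ holds the appended coordinates, and put $p=\langle b,w\rangle$. The sine terms integrate to zero against the symmetric measure $\mu_-$. Accounting for the replaced atom gives
$$\nabla_wR(w,v)=F(w)+b\Big(u'(-p)-\frac1n\sum_iu'(-p+D^6v_i)\Big)+O\Big(\frac Dn\sum_i|v_i|+\frac1T\Big).\tag{6}$$
Here $F$ is the gradient of the left side of (2). It is $O(D)$-Lipschitz, and equals $\nabla U(\mathbf 1+w)$ when $\mathbf 1+w\in\mathcal Z$.

Write $f_t=(w_t,v_t)$. Since $\mathbb E\,\omega\omega^\top=I$,
$$w_{t+1}=w_t-\gamma_t\big(\nabla_wR(w_t,v_t)+Z_t\big),$$
where the $Z_t$ are martingale differences with coordinates bounded by $AC$.

**The feature noise.** Let $\beta_s=\langle\omega_s,\xi_s\rangle$, so that $v_{t,i}=-\sum_{s<t}a_t^s\beta_s\omega_{s,i}$. In $\langle\omega_s,x_s^l\rangle$, the appended coordinate contributes at least twice as much as all others together. Also $\ell'=-1+o(1)$, and the unlabeled part of $\beta_s$ is $O(C/D)$. Thus $|\beta_s|\asymp C$ always, with constants independent of $K$.

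Condition on all data draws. Condition also on the coordinates of every $\omega_s$ in the first block and at the at most $2T$ drawn indices. This determines all $w_t$ and $\beta_s$, while the remaining coordinates $\omega_{s,i}$ stay independent.

Let $Y_t$ have the conditional law of $D^6v_{t,i}$ for an undrawn $i$. It is symmetric, with variance of order $\sigma_t^2$. Since $n=T^5$, Chebyshev's inequality and a union bound show that, with probability $1-o(1)$, both averages in (6) are within $1/T$ of their expectations under this law for all $t\le T$.

By symmetry and the bound on $\psi'''$,
$$u'(-p)-\mathbb E\,u'(-p+Y_t)=\Pi_t(p)+O(\sigma_t^2),\qquad\theta_{j,t}=1-\mathbb E\cos(Y_t/\lambda_j).$$
The characteristic function of a coordinate of $\omega$ has modulus at most $\exp(-c\min\{1,y^2\})$ at $y$. This gives the lower bound in (4). The upper bound follows from $1-\cos y\le\min\{2,y^2/2\}$. The resulting $c_1$ is absolute, and Lemma 4 then fixes $K$.

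**Removing the martingale.** Let $N_t=\sum_{s<t}a_t^sZ_s$. Apply Azuma's inequality to each coordinate. With probability $1-o(1)$, for all $t\le T$,
$$|N_t|\le D^2C\varsigma_t=\sigma_t/D^4,$$
and the same bound holds for the first block of $f_t-h_t$.

Put $\mathbf z_t=\mathbf 1+w_t+N_t$. Because $N_{t+1}-N_t=\gamma_t(Z_t-N_t)$, the term $Z_t$ cancels from its increments. Both $F$ and $\Pi_t$ are $O(D)$-Lipschitz. So the recursion in (5) holds with
$$|r_t|\le A\big(D|N_t|+DC\varsigma_t+\sigma_t^2+D/T\big)\le A\sigma_t/D^3+o(\epsilon).$$
If $\sigma_t\ge\lambda_J$, the largest $\lambda_j\le\sigma_t$ shows that $\Theta_t\ge\sigma_t/D$. Otherwise $\sigma_t\le D^2\epsilon$. In both cases $|r_t|\le\Theta_t/D+\epsilon$, so Lemma 4 applies.

**Completing the proof.** Let $h=(w,v)$ be a convex combination of $h_1,\dots,h_T$, and put $z=\mathbf 1+w$. Then $z\in\mathcal Z$ and
$$\operatorname{Re}z_0\ge\cos1-3/K-o(1)\ge\tfrac12 .$$
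Since $|X(z)|\le3/\epsilon$, identity (1) gives $|\nabla U(z)|\ge\epsilon/6$. Moreover $|v|\le\max_t|\xi_t|\le AC$, so $n^{-1}\sum_i|v_i|\le AC/\sqrt n$. All terms of (6) other than $F(w)$ are therefore $o(\epsilon)$. Hence $\|\nabla R(h)\|\ge\epsilon/7$. ∎

## C Proof of Theorem 3

Take the least $n$ with $T\epsilon^4\le c_0$, where $c_0$ is a small constant fixed at the end. The constants $A,c$ below do not depend on $c_0$. We have $\epsilon\asymp(c_0/T)^{1/4}$ and $\rho\log T\to0$.

Write $h_t=(w_t,v_t)$, where $v_t$ holds the appended coordinates. The objective is a function of $w$ plus a function of $v$. It suffices to show that $\|\nabla R(h_t)\|\ge c\epsilon$ for all $t\le T$ with probability at least $0.9$.

**Large steps: $\gamma\ge\epsilon^2$.** Fix $t$ and write $v=v_t$, with coordinates $v_0,\dots,v_N$. Then $v_0=\sum_{j\ge0}g_j$, where the draw of age $j$ contributes $0\le g_j\le\frac32\gamma(1-\gamma)^j$. Each $g_j$ is also added to exactly one $v_i$ with $i\ge1$.

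Choose $c_2\in(0,1/8]$ with $\ell'(c_2)\le-1/2$. If $v_0\le c_2$, then $\partial R/\partial v_0\le1/8-1/4$, and we are done. Otherwise the most recent $\lceil\gamma^{-1}\log(3/c_2)\rceil$ contributions sum to at least $c_2/2$. Cauchy–Schwarz then gives
$$\sum_{i\ge1}v_i^2\ge\sum_jg_j^2\ge c\gamma .$$
Since $|\partial R/\partial v_i-v_i|\le1/N$ for $i\ge1$, we obtain $\|\nabla R(h_t)\|\ge c\sqrt\gamma-N^{-1/2}\ge c\epsilon$.

**The landscape.** From now on $\gamma\le\epsilon^2$. Up to an error of $\epsilon^2$, $\nabla_wR$ is the gradient of
$$Q(w)=\tfrac12|w|^2+C^*\mathbb E\,u(\langle x^u,w\rangle)+\ell(w_0)+\int\ell(\langle x,w\rangle)\,d\mu .$$
The first two terms are radial. For $|w|\le4$ their radial derivative is at most $|w|(1-7e^{-0.8})\le-2|w|$. Fix $\eta$ in Lemma 2 so small that the last term has radial derivative at most $|w|$ when $|w|\le4$ and $w_0>0$. Since $|\nabla W(0)|\le A\epsilon$, for $0\le s\le4$ we have
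$$\partial_0Q(se_0)\le\ell'(s)-s\le-c,\qquad|\nabla_{\bar w}Q(se_0)|\le A\epsilon.\tag{7}$$

Let $\Omega=\{w:w_0>0,\ 2\le|w|\le M,\ \Phi(w)\in\mathcal T\}$. On $\Omega$ we have $w_0\ge\frac35|w|>1$, so $\ell'(w_0)=0$. The Jacobian of $\Phi$ satisfies
$$\Phi'(w)w=0,\qquad\Phi'(w)\Phi'(w)^\top=64(w_0+|w|)^{-2}I .$$
Regard $S$ and $V$ as functions of $w$ through $\Phi$. The estimates of Lemma 1(b) persist within distance $c\rho$ of $\Omega$. On $\Omega$ they give
$$|\nabla Q|\ge c\epsilon,\qquad|\langle\nabla S,\nabla Q\rangle|\le A\epsilon^2,\qquad\langle\nabla V,\nabla Q\rangle\ge c\epsilon V/\rho^2.\tag{8}$$

The iterates satisfy $|w_t|\le M$ and
$$w_{t+1}=w_t-\gamma(\nabla Q(w_t)+b_t+Z_t),$$
where $b_t$ is bounded and predictable and the $Z_t$ are bounded martingale differences. By Lemma 3, $\mathbb E|b_t|\le A\epsilon$, and $\max_{t\le T}|b_t|\le3\epsilon\log T$ with probability $1-o(1)$.

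**Entering the valley.** Let $s_1=0$ and $s_{t+1}=s_t-\gamma\,\partial_0Q(s_te_0)$. By (7), this sequence first reaches $3$ at a time $t_1\le A/\gamma$. Doob's inequality gives $\max_{t\le t_1}|\gamma\sum_{i<t}Z_i|\le\epsilon\log T$ with probability $1-o(1)$. As $\nabla Q$ is $A$-Lipschitz, (7) and Gronwall's inequality give, with probability $1-o(1)$,
$$|w_t-s_te_0|\le A\epsilon\log T=o(\rho)\qquad\text{for }t\le\min\{t_1,T\}.$$
On this event those iterates have $|\nabla Q|\ge c$, so we are done if $t_1\ge T$. Otherwise $w_{t_1}\in\Omega$, with $|w_{t_1}|\ge5/2$, $V\le1/2$ and $|S|\le1/4$.

**Staying in the valley.** On that event, let $\tau$ be the first $t\ge t_1$ at which $w_t\notin\Omega$, or $|b_t|>3\epsilon\log T$, or $t=T$. Off that event, put $\tau=t_1$. Steps have length $A\gamma=o(\rho)$, so Taylor's formula applies to $S$ and $V$ before $\tau$.

We use a standard drift bound. Suppose an adapted process starts at $Y_{t_1}\le0$. Suppose that before $\tau$ its increments are at most $a\le1/4$ in absolute value, with conditional mean at most $-\vartheta<0$ whenever $Y_t\ge0$. Then
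$$\Pr[Y_\tau\ge1/2]\le T^2e^{-\vartheta/(8a^2)}.$$
To see this, consider the final excursion above zero, which starts at height at most $a$. If it lasts $j$ further steps, its martingale part gains at least $1/4+j\vartheta$. Apply Azuma's inequality to each of the at most $T^2$ possible intervals.

For $Y=V-1/2$ we have $a=A\gamma/\rho$. By (8), the drift when $Y\ge0$ is at most
$$-c\gamma\epsilon/\rho^2+A\gamma\epsilon(\log T)/\rho+A\gamma^2/\rho^2\le-c\gamma\epsilon/\rho^2 .$$
For $Y=5/2-|w|$ we have $a=A\gamma$ and $\vartheta=\gamma$. So the probability of leaving through $V>1$ or $|w|<2$ is at most $2T^2e^{-c/\epsilon}=o(1)$.

Finally, the drift of $S$ is at most $A\gamma\epsilon(\epsilon+|b_t|+\gamma/\rho)$ in absolute value. Its martingale increments are at most $A\gamma\epsilon$. The expected absolute change of $S$ between $t_1$ and $\tau$ is therefore at most
$$A\gamma T\epsilon^2+A\gamma\epsilon\sqrt T\le Ac_0+o(1).$$
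By Markov's inequality, leaving through $|S|>1/2$ has probability at most $4Ac_0+o(1)$. Choose $c_0$ so that $4Ac_0\le1/20$. With probability at least $0.9$, the iterates from $t_1$ to $T$ then stay in $\Omega$, and (8) completes the proof. ∎

## D Proof of Lemma 1

**The curve.** Put $\rho_j=2^{-j}$ and $m=\nu+5$, so that $\mathbb R^d=\mathbb R\times\mathbb C^m$. In this appendix,
$$\Gamma(s)=\Big(s,\ \sum_{j=1}^n\rho_j\big(e^{\mathrm is\rho_j^{-\nu}}-1\big)e_{j\bmod m}\Big).$$
For $\delta=|s-s'|$ we claim that
$$|\Gamma(s)-\Gamma(s')|\ge c\min\{\delta^{1/\nu},\delta\rho^{1-\nu}\},\qquad|\Gamma(s)-\Gamma(s')|\le A\delta^{1/\nu}\ \text{ if }\delta\le1.\tag{9}$$
The upper bound follows by summing $\min\{2\rho_j,\delta\rho_j^{1-\nu}\}$.

For the lower bound, the first coordinate suffices if $\delta>\rho_1^\nu$. Otherwise take the largest $j\le n$ with $\delta\le\rho_j^\nu$. Term $j$ changes by at least $\frac12\delta\rho_j^{1-\nu}$. Earlier terms in the same coordinate change by at most $\frac18\delta\rho_j^{1-\nu}$. Later terms exist only if $j<n$, in which case $\delta>(\rho_j/2)^\nu$. They change by at most $2^{2-m}\rho_j\le\frac18\delta\rho_j^{1-\nu}$. The net change is at least $\frac14\delta\rho_j^{1-\nu}$, which proves (9).

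**The tube.** The rescaled curve $\tilde\Gamma(s)=\Gamma(\rho^\nu s)/\rho$ has derivatives of each positive order bounded uniformly in $n$. By (9), it separates parameters by at least $c\min\{1,|s-s'|\}$. Fix a small $\beta\le1/8$. For a point within $8\beta$ of $\tilde\Gamma$, all nearest parameters lie in an interval of length $A\beta$. The squared distance is uniformly strongly convex on that interval. So the nearest parameter is unique, and it has bounded derivatives by the implicit function theorem.

Let $\mathcal O$ be the open $8\beta\rho$-neighborhood of $\Gamma(\mathbb R)$. Let $S(z)$ be the nearest parameter, and put $V(z)=|z-\Gamma(S(z))|^2/(\beta\rho)^2$. Then
$$\nabla S=\frac{\Gamma'}{|\Gamma'|^2-\langle z-\Gamma,\Gamma''\rangle},\qquad\nabla V=\frac{2(z-\Gamma)}{(\beta\rho)^2},$$
with $\Gamma$ evaluated at $S(z)$. Together with the rescaling, this gives (b).

**The extension.** Fix a smooth $\chi\ge0$ that equals one on the unit ball and vanishes outside radius two. Put $S_n=S$, and for $0\le j<n$ put
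$$S_j(z)=\frac{\int s'\,\chi((z-\Gamma(s'))/\rho_j)\,ds'}{\int\chi((z-\Gamma(s'))/\rho_j)\,ds'} .$$
Suppose $|z-\Gamma(s)|\le4\beta\rho_j$. By (9), the denominator is at least $c\rho_j^\nu$, and only parameters with $|s'-s|\le A\rho_j^\nu$ contribute. Thus the derivatives of $S_j-s$ of any fixed order $i\ge0$ are at most $A\rho_j^{\nu-i}$. The same holds for $j=n$, by (9) and the rescaling.

Take smooth cutoffs $\chi_j$ equal to one within $2\beta\rho_j$ of $\Gamma([-1,1])$ and supported within $4\beta\rho_j$ of it, with $i$-th derivatives $O(\rho_j^{-i})$. Define
$$W=-\chi_0S_0-\sum_{j=1}^n\chi_j(S_j-S_{j-1})+\epsilon\chi_nV .$$
The sum telescopes near $\mathcal T$. Since $|\Gamma|\le3$ on $[-1,1]$, property (a) and the claim about the support follow. Term $j$ is $O(\rho_j^\nu)$, so $W$ is bounded.

By (9), term $j$ is supported on a set of volume $O(\rho_j^{d-\nu})$. Its Sobolev norm of order $i=q+(d+1)/2$ is therefore at most
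$$A\rho_j^{\nu-i+(d-\nu)/2}=A\rho_j .$$
The last term has amplitude $\rho^{\nu-1}$, so its norm is $O(1)$. Summing proves the lemma. ∎

## E Proof of Lemma 2

Put $G(y)=(1+|y|^2)^{q/2}W(\Phi(1,y))$. It is supported in $|y|\le4/3$ and has bounded $H^{q+(d+1)/2}$ norm. It also satisfies $w_0^qG(\bar w/w_0)=|w|^qW(\Phi(w))$.

Let $\mathcal RG(a,s)$ be the integral of $G$ over the hyperplane $\langle a,y\rangle=s$, where $|a|=1$. Since $d$ is odd, the Radon inversion and Plancherel formulas read
$$G(y)=c_d\int\partial_s^{d-1}\mathcal RG(a,\langle a,y\rangle)\,da,\qquad\iint|\partial_s^j\mathcal RG|^2\,ds\,da=c_d'\int|\xi|^{2j-d+1}|\hat G(\xi)|^2\,d\xi,$$
with nonzero constants $c_d,c_d'$. Set $g=c_d\,\partial_s^{d+q}\mathcal RG/q!$. This function is supported in $|s|\le4/3$ and has bounded $L^2$ norm, hence bounded $L^1$ norm. With $x=(-s,a)$, Taylor's formula and integration by parts give
$$|w|^qW(\Phi(w))=\iint\langle x,w\rangle_+^q\,g\,ds\,da,\qquad\iint x\,g\,ds\,da=0 .$$

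Let $\mu_1$ be the image of $|g|\,ds\,da$ under $(a,s)\mapsto\operatorname{sign}(g)\,x$. It has mean zero. Since $(-r)_+^q=r^q-r_+^q$,
$$\int\langle x,w\rangle_+^q\,d\mu_1=|w|^qW(\Phi(w))+P(w),$$
where $P$ is a form of degree $q$ with bounded coefficients.

The map $H\mapsto\int_{|x|=1}\langle x,\cdot\rangle^qH(x)\,dx$ is injective on forms of degree $q$, because powers of linear forms span them. It is therefore invertible. Choose $H$ with image $2P$, and a constant $A_1\ge\sup_{|x|=1}|H|$. Add to $\mu_1$ the symmetric measure with density $A_1-H$ on the sphere. This keeps the mean zero and replaces $P(w)$ by $A_0|w|^q$.

Add an atom at zero to make the total mass a fixed constant. Then normalize, and scale all points by $\eta/2$. For small $\eta$, every argument $\langle x,w\rangle$ with $|w|\le2M$ lies where the local formula (3) holds. Its linear term integrates to zero, which gives the claim. ∎

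## F Proof of Lemma 4

Here $A$ and $c$ depend only on $c_1$. We choose a small negative power of two $\eta$, then a large $K$, and finally take $D$ large. The *duration* of a set of iterations is the sum of their step sizes.

**Geometry.** Each term of $E$ involves at most two of the $z_j$, and each $z_j$ occurs in at most three terms. So $\nabla^2E$ is bounded by $A$ and is $A$-Lipschitz on $\mathcal Z$. For real vectors $x,y$, the quadratic part of $E(\mathbf 1+x+\mathrm iy)$ is
$$4|x|^2+\sum_j(x_j-2x_{j-1})^2+\sum_j(y_j-2y_{j-1})^2 .$$
By the triangle inequality, the transpose of $y\mapsto(y_j-2y_{j-1})_j$ does not decrease norms. Its nonzero singular values are thus at least one. By rotation invariance, at every point of $\Gamma$,
$$\nabla^2E\succeq2(I-\hat X\hat X^\top),\qquad\nabla^2E\,\hat X=0.\tag{10}$$
Consequently $|\nabla E(z)|\ge\operatorname{dist}(z,\Gamma)$ within distance $4/K$ of $\Gamma$. Also, for $|s-s'|\le\pi$, the largest $j\le D$ with $2^j|s-s'|\le\pi$ shows that
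$$|\Gamma(s)-\Gamma(s')|\ge c\min\{1,|s-s'|/\epsilon\}.\tag{11}$$

**Confinement.** Put $G_t=\nabla U(\mathbf z_t)$ and $p_t=\langle b,\mathbf z_t\rangle$. Note that $\Theta_t\le2D^{-2}$ and $|\Pi_t|\le A\Theta_t$. Suppose that $|G_t|\le2$ and $\operatorname{dist}(\mathbf z_t,\Gamma)\le3/K$. The next step then has length at most $1/K$. With $H_t$ the average of $\nabla^2E$ along this step,
$$G_{t+1}=G_t-K\gamma_tH_t\big(G_t+\Pi_t(p_t)b+r_t\big).$$
Write $\hat X=\hat X(\mathbf z_t)$. By (10), $I\preceq H_t+2\hat X\hat X^\top\preceq AI$. By (1), $|\langle\hat X,G_t\rangle|\le4\epsilon$. Therefore
$$|G_{t+1}|\le(1-K\gamma_t)|G_t|+AK\gamma_t\big(\epsilon+(|H_tb|+1/D)\Theta_t\big).\tag{12}$$
Since $|G_1|=1$, induction gives
$$|G_t|\le\prod_{i<t}(1-K\gamma_i)+AD^{-2}\le2 .$$
This implies $\operatorname{dist}(\mathbf z_t,\Gamma)\le|\nabla E(\mathbf z_t)|\le3/K$, which closes the induction. It also shows that consecutive iterations of duration at most $D+1$ move the point by at most $1/K+A/D\le\eta/4$.

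By (11), we can choose real nearest parameters $s_t$ with $s_1=0$ and $|s_{t+1}-s_t|\le A\epsilon/K$. It remains to prove $|s_t|\le1$.

**Crossing one arc.** Consider the parameter intervals of radius $\eta\epsilon$ centered at the multiples of $2\pi\epsilon/\eta$. On such an arc, the coordinates of $\Gamma$ with $2^j\ge\eta/\epsilon$ are within $\eta$ of one. The other coordinates contribute $O(\eta)$ to the unit tangent. Thus $|\hat X(\Gamma(s))-b|\le A\eta$. By (10), $|H_tb|\le A\eta$ while $s_t$ is in the arc.

If $s_t$ crosses the arc from left to right, there is a block of consecutive iterations inside the arc over which $p_t$ increases by at least $3\eta/4$. Discard an initial part of duration between $D$ and $D+1$. Over the remainder, $p_t$ still increases by at least $\eta/2$.

Since $\varsigma_{t+1}\ge(1-\gamma_t)\varsigma_t$, we have $\Theta_{t+1}\ge(1-2\gamma_t)\Theta_t$. By (12), for a suitable $A$, the quantity $y_t=|G_t|-A\epsilon-A\eta\Theta_t$ obeys $y_{t+1}\le(1-K\gamma_t)y_t$ on the block. On the remainder it is at most $2e^{-KD}\le\epsilon$. Choosing $\eta$ small, we obtain there
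$$|G_t+r_t|\le A\epsilon+c_1\Theta_t/4 .$$

**The traps.** Let
$$\mathcal G=\{p:\cos(p/\lambda_j)\ge1/2\text{ for }2\le j\le J\},\qquad\varphi(p)=\int_0^p1_{\mathcal G}.$$
In any interval of length at least $\lambda_{j-1}$, complete components of $\{\cos(p/\lambda_j)\ge1/2\}$ cover at least a quarter of the length. Each component is longer than $\lambda_j$. By induction on $j$, $\varphi$ increases by at least $\eta4^{-J}$ over every interval of length $\eta/2$.

On $\mathcal G$ we have $\Pi_t\ge c_1\Theta_t/2$. The map $p\mapsto p-\gamma_t\Pi_t(p)$ is increasing, because $|\Pi_t'|\le AD$. Let $\bar p$ be the least point of $\mathcal G$ that is at least $p_t$, so that $\varphi(\bar p)=\varphi(p_t)$. On the remainder of the block,
$$p_{t+1}\le\bar p+\gamma_t\big(A\epsilon-c_1\Theta_t/4\big).$$
Call iteration $t$ *quiet* if the bracket is positive. Then $\varphi(p_t)$ increases only at quiet iterations, and by at most $A\epsilon\gamma_t$. Each crossing therefore requires quiet duration at least $c\eta4^{-J}/\epsilon$.

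Crossings from right to left satisfy the same bound, using the set where all the cosines are at most $-1/2$. Reaching $|s_t|>1$ requires crossing $c\eta/\epsilon$ disjoint arcs. It therefore requires quiet duration at least
$$c\eta^24^{-J}\epsilon^{-2}.\tag{13}$$

**The available quiet duration.** At a quiet iteration, $\Theta_t\le A\epsilon<\lambda_J$. Hence $\varsigma_t^2\le\sigma_t^2\le AD^2\epsilon^2$.

Let $\tau_t=\sum_{i<t}\gamma_i$. If $\tau_t\ge1$, the indices $i<t$ with $\tau_i\ge\tau_t-1$ have total weight $\sum a_t^i\ge1-e^{-1/2}\ge1/3$. By Cauchy–Schwarz, there are at least $1/(9\varsigma_t^2)$ of them.

From each unit interval of the clock $\tau$ that contains a quiet iteration, select one. Every index $i$ is counted for at most two selected iterations. So there are at most $1+AD^2\epsilon^2T$ such intervals, each of duration at most two. The total quiet duration is at most
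$$A(1+D^2\epsilon^2T)\le A\big(1+D^25^{-J}\epsilon^{-2}\big).$$
For large $D$ this is less than (13). Therefore $|s_t|\le1$ for all $t\le T$. ∎
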